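\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Vanishing-Weight Minimax Scheme for Priority Mean-Payoff Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimax scheme with several vanishing weights is developed for finite zero-sum Markov games with simultaneous moves and priority mean-payoff, a criterion that contains both average reward and parity conditions. The total displacement of the discounted value caused by the weights is shown to be bounded. From this bound, the value of the game is proved to equal the iterated limit of its multi-discounted values, an identity previously known only for subclasses. Mean-payoff parity games are solved by the same method. When the transition probabilities are unknown, minimax Q-learning with these weights converges to the value with probability one. An exactly solved example shows that no polynomial separation of the weights works for all games.
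\end{abstract}

\section{Introduction}
A two-player zero-sum Markov game (TZMG) describes two agents with opposite interests who move simultaneously and jointly control a random state. L. S. Shapley \cite{shapley} solved the discounted game by a contraction argument. Undiscounted criteria are usually approached through limits of discounted ones. T. Bewley and E. Kohlberg \cite{bk} showed that the discounted value converges as the discounting vanishes, and J.-F. Mertens and A. Neyman \cite{mn} proved that the limit is the average-reward value. For parity conditions, L. de Alfaro et al. \cite{dahm} obtained the value as an iterated limit with one discount factor for each priority.

H. Gimbert and W. Zielonka \cite{gz05} proposed to treat these two theorems as cases of a single theory. Its criterion is the \emph{priority mean-payoff}, in which rewards are averaged over the stages of the most important priority that recurs forever. They identified its value with a limit of multi-discounted values for deterministic games \cite{gz06}, Markov decision processes (MDPs) \cite{gz07} and games of perfect information \cite{gz10}. B. Karelovic and W. Zielonka \cite{kz} treated simultaneous moves when the priority determines the reward. In general, D. A. Martin's theorem \cite{martin} gives the existence of the value but no way to compute it. A. Asadi et al. \cite{acss} gave algorithms for the iterated limit, and record that it has been identified with the priority mean-payoff value for subclasses of games. Recent complexity results for simultaneous moves appear in \cite{ac,poly}. To the best of our knowledge, the identity has remained open for general TZMGs. The related \emph{mean-payoff parity} games have likewise been solved only under perfect information \cite{chj,cdgo}.

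When the model is unknown, the discounted game is solved by M. L. Littman's minimax Q-learning \cite{littman,ls}. E. M. Hahn et al. \cite{hahn} applied it to turn-based parity games, using a parameter whose correct size depends on the model. For MDPs, Q-learning with one vanishing discount is studied in \cite{jin,jiao}, and reachability without end components in \cite{cb}.

Shreyas S R and A. Vijesh \cite{sv} inserted several weights, each decreasing to zero at its own rate, into the minimax backup. They bounded the accumulated effect of the weights first, and then treated the scheme as a perturbation of a discounted contraction. The learning algorithm of the present manuscript follows them in using several vanishing weights. Here the weights are attached to priorities instead of look-ahead steps, and the accumulated effect to be bounded is the movement of the fixed point. This manuscript makes the following contributions.
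\begin{itemize}
\item In every finite TZMG, the priority mean-payoff value is shown to equal the iterated limit of the multi-discounted values. Explicit near-optimal strategies are given.
\item Mean-payoff parity TZMGs are reduced to this case. For both criteria and rational data, the value is algebraic and computable.
\item A minimax Q-learning algorithm, with one weight schedule for all games with a given number of priorities, is shown to converge to the priority mean-payoff value.
\end{itemize}

Section II fixes the model and collects the tools. Section III describes the algorithms, and Section IV contains the proofs. Section V works out examples, and Section VI concludes.

\section{Preliminaries and Background}
A game is a tuple $\Gamma=(S,A,B,p,r,w,c)$. The state set $S$ and the action sets $A$, $B$ are finite. Each triple $x=(s,a,b)\in X=S\times A\times B$ has a transition law $p(\cdot|x)$, a reward $r(x)\in[0,1]$, a duration $w(x)\in(0,1]$ and a priority $c(x)\in\{0,\dots,k\}$. Smaller priorities are more important. Both agents observe all past states and actions and may randomize. Agent 1 maximizes the expected payoff and agent 2 minimizes it.

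The \emph{dominant priority} of a play $x_0,x_1,\dots$ is the least $j$ that occurs infinitely often. The priority mean-payoff is
\begin{equation}
\underline\gamma=\liminf_{n\to\infty}
\frac{\sum_{t<n,\;c(x_t)=j}w(x_t)r(x_t)}{\sum_{t<n,\;c(x_t)=j}w(x_t)},
\end{equation}
and $\overline\gamma$ denotes the corresponding $\limsup$. Average reward is the case $k=0$, $w\equiv1$. Parity is the case in which $r$ is $1$ on even priorities and $0$ on odd ones.

Write $\|\cdot\|$ for the max-norm and $\val[M]$ for the value of a matrix game whose rows maximize. For weights $\theta=(\theta_0,\dots,\theta_k)\in(0,1)^{k+1}$, put $\lambda_\theta(x)=w(x)\theta_{c(x)}$ and
\begin{equation}\label{H}
(H_\theta Q)(x)=\lambda_\theta(x)r(x)+(1-\lambda_\theta(x))\sum_{s'}p(s'|x)\val[Q(s')],
\end{equation}
where $Q(s')$ is the matrix $Q(s',\cdot,\cdot)$.

\begin{lemma}\label{lval}
(i) If $M\le N+t$ entrywise for a scalar $t$, then $\val[M]\le\val[N]+t$.
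(ii) If $\varphi$ is concave and nondecreasing and is applied entrywise, then $\val[\varphi(M)]\le\varphi(\val[M])$.
\end{lemma}
Part (i) is immediate. For (ii), let agent 2 use an optimal mixed action of $M$ and apply Jensen's inequality to each row.

By (i), $H_\theta$ is a contraction. Let $Q_\theta\in[0,1]^X$ be its fixed point and let $v_\theta(s)=\val[Q_\theta(s)]$. Exchanging the agents and replacing $r$ by $1-r$ turns $v_\theta$ into $1-v_\theta$. We call this the \emph{mirrored game}.

A set is semi-algebraic if it is a finite Boolean combination of polynomial inequalities. A function is semi-algebraic if its graph is.

\begin{lemma}[see \cite{bcr}]\label{lsa}
(i) Sets defined by first-order formulas over the real field are semi-algebraic.
(ii) The graph of a real-valued semi-algebraic function lies in the zero set of a nonzero polynomial.
(iii) A semi-algebraic function on an open set is $C^1$ on a dense open semi-algebraic subset.
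(iv) A semi-algebraic function on $(0,1)$ is monotone near $0$.
\end{lemma}

By (i), $v_\theta$ is semi-algebraic in $\theta$, and so are its partial derivatives and partial limits. By (iv), the iterated limit
\begin{equation}
v^*=\lim_{\theta_0\to0}\ \lim_{\theta_1\to0}\cdots\lim_{\theta_k\to0}v_\theta
\end{equation}
exists. Put $Q^*(x)=\sum_{s'}p(s'|x)v^*(s')$. Passing to the limit in \eqref{H} gives $\val[Q^*(s)]=v^*(s)$.

The learning result uses the following special case of \cite[Lemma 1]{singh}.

\begin{lemma}\label{lavg}
Let $W_{n+1}=(1-\beta_n)W_n+\beta_n\omega_n$. Suppose $\beta_n\in[0,1]$ is $\mathcal F_n$-measurable, and $\omega_n$ is $\mathcal F_{n+1}$-measurable with $|\omega_n|\le1$ and $E[\omega_n|\mathcal F_n]=0$. If $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$ with probability one (w.p.1), then $W_n\to0$ w.p.1.
\end{lemma}

\section{Proposed Algorithms}
Both algorithms use the backup \eqref{H} while the weights change. The first is a strategy for a known game. Following \cite{mn}, a weight is read from a counter $z$ through
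\[
h(z)=\frac1{z\log^2z},\qquad I(z)=\int_z^\infty h(y)\,dy=\frac1{\log z}.
\]
Here every priority has its own counter, and each counter imposes a \emph{floor} on the next. The counters always lie in
\[
Z_L=\{z:\ z_0\ge L,\ \ z_j\ge e^{z_{j-1}}\text{ for }1\le j\le k\}.
\]

\begin{algorithm}[h]
\caption{Vanishing-weight strategy of agent 1}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $\eps\in(0,1]$; $L\ge5$; $z(0)\in Z_L$.
\FOR{$n=0,1,\dots$}
\STATE Set $\theta_j(n)=h(z_j(n))$ for all $j$. Play an optimal mixed action of the matrix $Q_{\theta(n)}(s_n)$.
\STATE Observe $x_n$ and $s_{n+1}$. Put $\xi_n=r(x_n)-v_{\theta(n)}(s_{n+1})$.
\STATE Set $y_j=z_j(n)+w(x_n)(\xi_n+\eps)$ for $j=c(x_n)$, and $y_j=z_j(n)$ for the other $j$.
\STATE Set $z_0(n+1)=\max\{y_0,L\}$ and then $z_j(n+1)=\max\{y_j,e^{z_{j-1}(n+1)}\}$ for $j=1,\dots,k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second algorithm learns the value from samples and does not estimate $p$.

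\begin{algorithm}[h]
\caption{Vanishing-weight minimax Q-learning}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $Q_0\in\mathbb R^X$; a schedule $\vartheta(0),\vartheta(1),\dots$ in $(0,1)^{k+1}$; round index $\ell=0$.
\FOR{$n=0,1,\dots$}
\STATE Take a triple $x_n$ and a step size $\beta_n\in[0,1]$. Observe $s'_n\sim p(\cdot|x_n)$. Set $\theta(n)=\vartheta(\ell)$.
\STATE Update the entry $x_n$ only:
\[
Q_{n+1}(x_n)=(1-\beta_n)Q_n(x_n)+\beta_n\Big(\val[Q_n(s'_n)]+\lambda_{\theta(n)}(x_n)\big(r(x_n)-\val[Q_n(s'_n)]\big)\Big).
\]
\STATE If every triple has received total step size at least $1$ in round $\ell$, begin round $\ell+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem}
The schedule is required to satisfy the following conditions.
\begin{enumerate}
\item Each $\vartheta_j(\ell)$ decreases to zero.
\item $\vartheta_{j+1}(\ell)/\vartheta_j(\ell)^m\to0$ for every $j<k$ and every $m\in\mathbb N$.
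\item $\sum_\ell\vartheta_k(\ell)=\infty$.
\end{enumerate}
One such schedule is $\vartheta_k(\ell)=1/(\ell+2)$ with $\vartheta_j=1/(1-\log\vartheta_{j+1})$ for $j<k$.
\end{remark}

\section{Main Results and Convergence Analysis}
The analysis starts with a bound on the displacement caused by the weights. For an integer $m\ge2$, let
\[
U_m=\{\theta:\ 0<\theta_0<1/m,\ \ 0<\theta_{j+1}<\theta_j^m\text{ for }j<k\}.
\]
These sets are open and nested, and they are convex in the coordinates $\log\theta_j$.

\begin{lemma}\label{drift}
There are $m$, $K$ and $\kappa>0$ such that, for all $\theta,\theta'\in U_m$,
\begin{equation}\label{bv}
\|v_\theta-v_{\theta'}\|\le K\sum_{j=0}^k\big|\theta_j^\kappa-(\theta'_j)^\kappa\big|,
\qquad
\|v_\theta-v^*\|\le K\sum_{j=0}^k\theta_j^\kappa .
\end{equation}
\end{lemma}
For $k=0$ this follows from \cite{bk}. Step 1 below is a qualitative form of \cite[Lemma 10]{acss}.

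\begin{proof}
Say that a property holds \emph{eventually} if it holds on $U_m$ for all large $m$.

\emph{Step 1.} Let $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$, where $\alpha\ne0$ has last nonzero coordinate $\alpha_l$. On $U_m$ we have $\theta_l^{1/m}<\theta_i<1$ for $i<l$. Hence, eventually,
\begin{equation}\label{mono}
\theta^\alpha\le\theta_l^{\alpha_l/2}\quad\text{if }\alpha_l>0,
\qquad
\theta^\alpha\ge\theta_l^{\alpha_l/2}\quad\text{if }\alpha_l<0 .
\end{equation}
Since $\theta_l<1/m$, the ratio of two distinct monomials tends to $0$ or to $\infty$, uniformly on $U_m$, as $m\to\infty$. A nonzero polynomial is therefore eventually within a factor $2$ of one of its terms, and has constant nonzero sign. It follows that every semi-algebraic set either contains $U_m$ for large $m$ or is disjoint from it.

\emph{Step 2.} Let $g$ be a semi-algebraic function on some $U_m$. By Step 1, either $g$ is eventually zero or it eventually has constant nonzero sign. In the second case we claim that $|g|$ is eventually between two positive multiples of some $\theta^\alpha$.

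By Lemma \ref{lsa}(ii), $\sum_{i\in J}P_i(\theta)g(\theta)^i=0$ for a nonempty finite set $J$ and nonzero polynomials $P_i$. Eventually no term vanishes, so $|J|\ge2$. By Step 1 the order of the numbers $|P_ig^i|$ is eventually fixed. The terms sum to zero, so the two largest, with indices $i\ne i'$, differ by a factor of at most $|J|$. Thus $|g|^{i-i'}$ is comparable to $|P_{i'}/P_i|$, which is comparable to a monomial. This proves the claim.

\emph{Step 3.} Fix $s$ and $j$, and let $f(\theta)=v_\theta(s)$. The dense set in Lemma \ref{lsa}(iii) meets every $U_m$, so $f$ is eventually $C^1$. Put $g=\theta_j\,\partial f/\partial\theta_j$. We show that eventually
\begin{equation}\label{der}
|g|\le C\theta_j^\kappa\qquad\text{for some }C,\kappa>0.
\end{equation}
We may assume that $g$ has constant nonzero sign and is comparable to $\theta^\alpha$. If $\alpha$ has a last nonzero coordinate $\alpha_l>0$ with $l\ge j$, then \eqref{der} follows from \eqref{mono} and $\theta_l\le\theta_j$.

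Otherwise, either the last nonzero coordinate is negative, or $\alpha_j=\dots=\alpha_k=0$. In both cases $|g|$ is bounded below, on some $U_m$, by a positive function of $\theta_0,\dots,\theta_{j-1}$ alone. Fix $\bar\theta\in U_m$ and $T>0$. Keep the coordinates before $j$ equal to those of $\bar\theta$, and let $\theta_j$ range over $[e^{-T}\bar\theta_j,\bar\theta_j]$. Choose the later coordinates, one after another, so small that this whole segment lies in $U_m$. On the segment $|g|\ge C_1>0$, with $C_1$ independent of $T$. Hence $f$ changes by at least $C_1T$ along it. For large $T$ this contradicts $0\le f\le1$.

\emph{Step 4.} Choose $m$, $C$ and $\kappa$ common to all $s$ and $j$. Join $\theta$ to $\theta'$ by a segment in logarithmic coordinates. It stays in $U_m$, and every coordinate is monotone along it. Integrating \eqref{der} gives the first bound with $K=C/\kappa$. Letting $\theta'_k,\dots,\theta'_0$ tend to zero in this order gives the second.
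\end{proof}

\begin{theorem}\label{main}
Every finite game $\Gamma$ has value $v^*$, both for the payoff $\underline\gamma$ and for the payoff $\overline\gamma$. More precisely, for each $\eps\in(0,1]$ and all large $L$, Algorithm \ref{alg1} guarantees $E[\underline\gamma]\ge v^*(s_0)-4\eps$ against every strategy of agent 2.
\end{theorem}
The proof extends the potential argument of \cite{mn} to nested counters.

\begin{proof}
Let $\eta=\eps/12$ and write $h(z)=(h(z_0),\dots,h(z_k))$ for a vector $z$. For large $L$ the following hold for all $z,z'\in Z_L$.
\begin{itemize}
\item[(a)] $h(z)\in U_m$, $\ \|v_{h(z)}-v^*\|\le\eps/2$, and $(k+1)I(L)\le\eps$.
\item[(b)] $\|v_{h(z)}-v_{h(z')}\|\le\eta\sum_j|I(z_j)-I(z'_j)|$.
\item[(c)] $|h(y')-h(y)|\le\eta h(y)$ whenever $y\ge L$ and $|y'-y|\le2$.
\end{itemize}
Property (a) follows from \eqref{bv} and the fact that $h(e^y)<h(y)^m$ for large $y$. Property (b) follows from \eqref{bv}, because $|(h^\kappa)'(y)|/|I'(y)|\le3\kappa h(y)^\kappa\log^2y\to0$. Property (c) holds because $h'/h\to0$.

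Put $\lambda_n=\lambda_{\theta(n)}(x_n)$ and
\[
Y_n=v_{\theta(n)}(s_n)-\sum_{i=0}^kI(z_i(n))\in[-1,1].
\]
By (a),
\begin{equation}\label{Yv}
Y_0\ge v^*(s_0)-2\eps,\qquad v_{\theta(n)}(s_{n+1})\ge Y_{n+1}-\eps .
\end{equation}
Let $D_i=\int_{z_i(n)}^{z_i(n+1)}h$. By (b),
\[
Y_{n+1}-Y_n\ge v_{\theta(n)}(s_{n+1})-v_{\theta(n)}(s_n)+\sum_i(D_i-\eta|D_i|).
\]
The map $D\mapsto D-\eta|D|$ is increasing, so raising a counter to its floor can only increase this lower bound. For $i\ne c(x_n)$ we have $D_i\ge0$. For $j=c(x_n)$ we have $D_j\ge D:=\int_{z_j(n)}^{y_j}h$. Since $|\xi_n+\eps|\le2$, property (c) gives
\[
|D-\lambda_n(\xi_n+\eps)|\le2\eta\lambda_n,\qquad |D|\le4\lambda_n .
\]
Therefore $\sum_i(D_i-\eta|D_i|)\ge\lambda_n(\xi_n+\eps/2)$, and
\[
Y_{n+1}-Y_n\ge\big[\lambda_nr(x_n)+(1-\lambda_n)v_{\theta(n)}(s_{n+1})\big]-v_{\theta(n)}(s_n)+\frac\eps2\lambda_n .
\]
Let $\mathcal F_n$ be the history up to $s_n$. Given $\mathcal F_n$ and $x_n$, the bracket has expectation $Q_{\theta(n)}(x_n)$. Agent 1 plays optimally in this matrix, so given $\mathcal F_n$ the bracket has expectation at least $v_{\theta(n)}(s_n)$. Thus
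\[
E[Y_{n+1}-Y_n\,|\,\mathcal F_n]\ge\frac\eps2E[\lambda_n\,|\,\mathcal F_n].
\]
Hence $Y_n$ is a bounded submartingale and $E\sum_n\lambda_n<\infty$. Consequently,
\begin{equation}\label{as}
Y_n\to Y_\infty\ \text{ and }\ \sum_n\lambda_n<\infty\quad\text{w.p.1},\qquad E[Y_\infty]\ge v^*(s_0)-2\eps .
\end{equation}

Fix a play on which the first two statements hold, and let $j$ be its dominant priority. After the last stage of priority less than $j$, the counters $z_0,\dots,z_{j-1}$ stay constant. From then on the floor of $z_j$ is constant, and $z_j$ changes only at stages of priority $j$. Along these stages $w(x_n)h(z_j(n))=\lambda_n\to0$, so $z_j(n)\to\infty$. The floor of $z_j$ is therefore active only finitely often. It follows that the sums
\[
\sum_{t<n,\;c(x_t)=j}w(x_t)\big(r(x_t)-v_{\theta(t)}(s_{t+1})+\eps\big)
\]
are bounded below. Divide by the total duration of these stages, which tends to infinity, and use \eqref{Yv}. This gives
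\begin{equation}\label{path}
\underline\gamma\ge Y_\infty-2\eps\quad\text{w.p.1},
\end{equation}
and hence $E[\underline\gamma]\ge v^*(s_0)-4\eps$.

In the mirrored game, the same argument gives agent 2 a strategy that guarantees $E[\overline\gamma]\le v^*(s_0)+4\eps$. Since $\underline\gamma\le\overline\gamma$ and $\eps$ is arbitrary, both payoffs have value $v^*$.
\end{proof}

Next consider a \emph{mean-payoff parity} game $(S,A,B,p,r)$ with a colouring $\pi:S\to\{0,\dots,2d-1\}$. Its payoff $\underline f$ is $\liminf_n\frac1n\sum_{t<n}r(x_t)$ if the least colour seen infinitely often is even, and is $0$ otherwise. Define $\overline f$ with $\limsup$. The average now runs over all stages.

Construct a priority game $\Gamma'$ with $k=2d$ and $w\equiv1$ as follows. Its states are pairs $(s,i)$ with a \emph{mode} $i\in\{0,\dots,d\}$. Agent 2 chooses the next mode $i'$ together with $b$, and $s$ moves according to $p$. With $\iota=2\min\{i,i'\}$, the priority and reward of a stage are
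\[
\begin{cases}
\big(\pi(s),\ \mathbf 1\{\pi(s)\text{ is even}\}\big)&\text{if }\pi(s)<\iota,\\
(\iota,\ 1)&\text{if }\pi(s)\ge\iota\text{ and }i'\ne i,\\
\big(k,\ r(s,a,b)\big)&\text{if }\pi(s)\ge\iota\text{ and }i'=i.
\end{cases}
\]
Priority $k$ occurs only in the third case.

\begin{theorem}\label{mpp}
For both $\underline f$ and $\overline f$, the value of the mean-payoff parity game at $s$ is the number $v^*(s,0)$ of $\Gamma'$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} We claim that $\overline f\le\overline\gamma$ on every play of $\Gamma'$. If the dominant priority is even and less than $k$, then $\overline\gamma=1$. If it is $k$, then $\overline\gamma$ is the $\limsup$ average of $r$.

Suppose it is an odd number $o$. Then infinitely many stages have colour $o$ and $\iota>o$. A move from a mode with $2i>o$ to one with $2i'<o$ has priority less than $o$, so it occurs only finitely often. Hence $\iota>o$ at all late stages. At such stages a colour less than $o$ would give a priority less than $o$. Thus $o$ is the least recurring colour, and $\overline f=0$. This proves the claim.

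Agent 2 can follow a $4\eps$-optimal strategy of $\Gamma'$ while simulating the modes privately. By Kuhn's theorem this is equivalent to a behaviour strategy of the original game. It guarantees $E[\overline f]\le v^*(s,0)+4\eps$.

\emph{Lower bound.} Agent 1 runs Algorithm \ref{alg1} in $\Gamma'$ and generates the modes itself. Let $F_n=e^{z_{k-1}(n)}$ be the floor of the last counter. Let $\Phi(y)$ be the $k$-fold exponential of $y+2$. Lines 4 and 5 of the algorithm give $F_{n+1}\le\Phi(F_n)$. Fix integers $t_1<t_2<\cdots$ with
\[
t_\nu\ge\big(\nu+\Phi^{\circ3\nu}(F_0)\big)^3,
\]
where $\circ$ denotes iteration. Put $i_0=0$ and
\[
i_{n+1}=\begin{cases}
\pi(s_n)/2&\text{if $\pi(s_n)$ is even and less than }2i_n,\\
\min\{i_n+1,d\}&\text{otherwise, if }n\in\{t_1,t_2,\dots\},\\
i_n&\text{otherwise.}
\end{cases}
\]
Any strategy of agent 2, combined with this rule, is a strategy in $\Gamma'$. Hence \eqref{Yv}--\eqref{path} apply. Fix a play that satisfies their almost sure statements and has $Y_\infty>3\eps$. We show that $\underline f\ge Y_\infty-2\eps$ on it.

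First, the parity condition holds. Suppose the least recurring colour were an odd number $o$. At late stages a mode with $2i<o$ cannot decrease, and it increases at each $t_\nu$. A mode with $2i>o$ can only move to another such mode. So $\iota>o$ at all late stages, and the dominant priority is $o$. Then $\underline\gamma=0$, which contradicts \eqref{path}.

Second, the floor grows slowly. Let $\nu_n$ be the number of $t_\nu\le n$. Under the mode rule, every stage of even priority less than $k$ changes the mode, and at most $2\nu_n$ changes occur up to stage $n$. At a late stage of odd priority, \eqref{Yv} gives $\xi_n+\eps<0$, so no counter rises. A stage of priority $k$ leaves $F_n$ unchanged. Hence, for large $n$, the floor has increased at most $3\nu_n$ times up to stage $n$. By the choice of the $t_\nu$,
\begin{equation}\label{slow}
\nu_n\le n^{1/3},\qquad F_t\le n^{1/3}\quad\text{for }t\le n+1 .
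\end{equation}

Call stage $n$ \emph{exceptional} if its priority is less than $k$ or if $z_k(n)\le F_n+2$. A late exceptional stage has $\lambda_n\ge h(n^{1/3}+2)\ge1/n$. Since $\sum\lambda_n<\infty$, Kronecker's lemma shows that the exceptional stages have density zero.

Now consider the amounts added to $z_k$ by line 5. At a stage of priority $k$ the amount is at most $2$, and it is zero unless the stage is exceptional. At any other stage it is zero unless the floor increases, and it is then at most the new floor. By \eqref{slow}, the total up to stage $n$ is at most $o(n)+3n^{2/3}$. Since $z_k(n)\ge0$, the sum of $\xi_t+\eps$ over the stages $t<n$ of priority $k$ is at least $-o(n)$. These stages have density one and carry the original rewards. By \eqref{Yv}, $\underline f\ge Y_\infty-2\eps$.

Since $\underline f\ge0$, we obtain $\underline f\ge Y_\infty-3\eps$ w.p.1. Hence $E[\underline f]\ge v^*(s,0)-5\eps$.
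\end{proof}

\begin{corollary}
For rational data, the values of priority mean-payoff and mean-payoff parity TZMGs are algebraic numbers, and their comparison with a rational number is decidable. When $w\equiv1$, approximating them to a given additive error is in $\mathrm{TFNP[NP]}$.
\end{corollary}
\begin{proof}
The number $v^*(s)$ is defined by a first-order formula with rational coefficients, so the first statement follows from Tarski's decision procedure. By \cite[Theorem 5]{acss}, approximating $v^*$ is in $\mathrm{TFNP[NP]}$ when $w\equiv1$ and the priority depends only on the state. To reach this case, store the previous triple in the state and delay its priority and reward by one stage. This has polynomial size and does not change $\underline\gamma$. Theorems \ref{main} and \ref{mpp} complete the proof.
\end{proof}

It remains to analyse Algorithm \ref{alg2}. Its contraction factor tends to one, so the sampling noise must be controlled uniformly in the weights. E. Solan \cite{solan} proved that discounted values are stable under small relative changes of $p$, uniformly in the discount factor. The next lemma is a one-step form of that stability.

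Fix $\delta\in(0,1]$ and let $\sigma=|S|$. For $v\in[0,1]^S$, let $\mu_1,\dots,\mu_{\sigma-1}$ be the midpoints of consecutive entries of $v$ in sorted order, and put
\[
\varphi_v(y)=y-\frac\delta\sigma\sum_{i<\sigma}(y-\mu_i)^+ .
\]
This function is concave, nondecreasing and $1$-Lipschitz. On $[0,1]$ it satisfies $\max\{0,y-\delta\}\le\varphi_v(y)\le y$. Sorting is nonexpansive, so $\|\varphi_v(v)-\varphi_{v'}(v')\|\le2\|v-v'\|$.

\begin{lemma}\label{conc}
Let $q,\hat q$ be probability vectors on $S$ with $|\hat q-q|\le\frac{\delta}{2\sigma}q$ entrywise. Then $\hat q\cdot\varphi_v(v)\le\varphi_v(q\cdot v)$.
\end{lemma}
\begin{proof}
Label the states so that $v_1\le\dots\le v_\sigma$. Let $G_i$ and $\hat G_i$ be the partial sums of $q$ and $\hat q$, and put
\[
\Delta=\sum_{i<\sigma}(v_{i+1}-v_i)\min\{G_i,1-G_i\}.
\]
We have $|\hat G_i-G_i|\le\frac\delta{2\sigma}\min\{G_i,1-G_i\}$. Summation by parts therefore gives $(\hat q-q)\cdot\varphi_v(v)\le\frac\delta{2\sigma}\Delta$.

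Let $V$ equal $v_i$ with probability $q_i$. Then
\[
E(V-\mu_i)^+-(EV-\mu_i)^+=\min\{E(V-\mu_i)^+,E(\mu_i-V)^+\}\ge\frac{v_{i+1}-v_i}2\min\{G_i,1-G_i\}.
\]
Summing over $i$ gives $\varphi_v(q\cdot v)-q\cdot\varphi_v(v)\ge\frac\delta{2\sigma}\Delta$. The two estimates prove the lemma.
\end{proof}

\noindent\textbf{Assumption:} The pair $(x_n,\beta_n)$ may depend on the past in any way. Given the past and this pair, $s'_n$ has law $p(\cdot|x_n)$. With $\beta_n(x)=\beta_n\mathbf 1\{x_n=x\}$, we have $\sum_n\beta_n(x)=\infty$ and $\sum_n\beta_n(x)^2<\infty$ w.p.1 for every $x$.

\begin{theorem}\label{learn}
Under this assumption and the conditions of Remark \ref{rem}, the iterates of Algorithm \ref{alg2} converge to $Q^*$ w.p.1 in every finite game. In particular, $\val[Q_n(s)]$ converges to the priority mean-payoff value at $s$.
\end{theorem}
\begin{proof}
As in the action-replay argument of \cite{wd}, we use an auxiliary empirical model. Put $\hat p_0=p$ and
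\[
\hat p_{n+1}(s'|x)=(1-\beta_n(x))\hat p_n(s'|x)+\beta_n(x)\mathbf 1\{s'_n=s'\}.
\]
With probability one, all rounds are finite, $\hat p_n$ vanishes wherever $p$ does, and $\hat p_n\to p$ by Lemma \ref{lavg}. Fix such an outcome and $\delta\in(0,1]$. For all large $n$ we have $|\hat p_n-p|\le\frac\delta{2\sigma}p$, and only such $n$ are considered below.

Write $v_n=v_{\theta(n)}$, $\varphi_n=\varphi_{v_n}$, $u_n=\varphi_n(v_n)$ and $\lambda_n(x)=\lambda_{\theta(n)}(x)$. Define
\[
g_n(x,s')=\lambda_n(x)(r(x)-\delta)+(1-\lambda_n(x))u_n(s'),\qquad
R_n(x)=\sum_{s'}\hat p_n(s'|x)g_n(x,s').
\]
Lemma \ref{conc} and concavity give
\begin{equation}\label{R}
R_n(x)\le\lambda_n(x)\varphi_n(r(x))+(1-\lambda_n(x))\varphi_n\big(p(\cdot|x)\cdot v_n\big)\le\varphi_n(Q_{\theta(n)}(x)).
\end{equation}
Let $\Psi_n=Q_n-R_n-\delta$ and $\psi_n=\max_x\Psi_n(x)^+$. By \eqref{R} and Lemma \ref{lval}, $\val[Q_n(s)]\le u_n(s)+\delta+\psi_n$. The target in line 3 is therefore at most $g_n(x_n,s'_n)+\delta+(1-\lambda_n(x_n))\psi_n$. The recursion for $\hat p_n$ now gives, for every $x$,
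\begin{equation}\label{rec}
\Psi_{n+1}(x)\le(1-\beta_n(x))\Psi_n(x)+\beta_n(x)(1-\lambda_n(x))\psi_n+\zeta_n,
\end{equation}
where
\[
\zeta_n=\|g_{n+1}-g_n\|\le2\|v_{n+1}-v_n\|+2\|\theta(n+1)-\theta(n)\|.
\]
By conditions 1 and 2, $\theta(n)$ is monotone and eventually lies in $U_m$. The bound \eqref{bv} then telescopes, so $\sum_n\zeta_n<\infty$. It also gives $Q_{\theta(n)}\to Q^*$. Note that $\zeta_n=0$ except at the last step of a round.

Let a late round $\ell$ start at step $n_\ell$, and put $\tau_\ell=\vartheta_k(\ell)\min_xw(x)$. During this round $\lambda_n(x)\ge\tau_\ell$. Induction in \eqref{rec} gives
\[
\Psi_n(x)\le\Big(1-\tau_\ell+\tau_\ell\prod_{t=n_\ell}^{n-1}(1-\beta_t(x))\Big)\psi_{n_\ell}\qquad(n_\ell\le n<n_{\ell+1}).
\]
At $n=n_{\ell+1}$ the same bound holds with $\zeta_{n-1}$ added, and the product is then at most $e^{-1}<1/2$. Hence, for large $\ell_0\le\ell$ and $n$ in round $\ell$,
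\[
\psi_n\le\psi_{n_{\ell_0}}\prod_{i=\ell_0}^{\ell-1}(1-\tau_i/2)+\sum_{t\ge n_{\ell_0}}\zeta_t .
\]
By condition 3 the product tends to zero. Letting $\ell\to\infty$ and then $\ell_0\to\infty$ gives $\psi_n\to0$. By \eqref{R}, $\limsup_nQ_n\le Q^*+\delta$, and $\delta$ is arbitrary. Finally, $1-Q_n$ is the iteration of the mirrored game, so $\liminf_nQ_n\ge Q^*$.
\end{proof}

\section{Examples}
The following games are solved in closed form. They show why the weights are chosen as they are.

\subsection{Polynomial separation is not enough}
Take $w\equiv1$ and three states: \emph{test}, \emph{goal} and \emph{sink}. The goal has priority $0$ and reward $1$, and it leads to the test. The other two states have priority $1$ and reward $0$, and the sink is absorbing. The test is a number-guessing game of the type used in \cite{purg}. The agents choose $a,b\in\{0,\dots,N-1\}$. The play moves to the goal if $a=b$, stays at the test if $a<b$, and moves to the sink if $a>b$.

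Let $u$ and $g$ be the values of $v_\theta$ at the test and the goal. Then $g=\theta_0+(1-\theta_0)u\ge u$. Put $\rho=1-u/g$. The mixed actions proportional to $\rho^a$ and $\rho^{N-1-b}$ make the opponent indifferent, so $u=(1-\theta_1)g/\sum_{a<N}\rho^a$. This gives
\[
\rho=\theta_1^{1/N},\qquad u=\frac{(1-\rho)\theta_0}{\rho+(1-\rho)\theta_0}.
\]
The value at the test is therefore $1$. However, $u\to0$ along $\theta_1=\theta_0^m$ for every positive integer $m<N$.

Thus the polynomial curves that suffice under perfect information \cite{gz10} fail under simultaneous moves. Condition 2 of Remark \ref{rem} also cannot be replaced by a fixed power. Indeed, take $\vartheta_1(\ell)=1/(\ell+2)=\vartheta_0(\ell)^m$. By Lemma \ref{lsa}(iv), $v_{\vartheta(\ell)}$ is eventually monotone, so the proof of Theorem \ref{learn} applies with its limit in place of $v^*$. Algorithm \ref{alg2} then learns the wrong value $0$.

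\subsection{A game that mixes the two criteria}
Take $N=2$ and replace the goal by a Big Match state of priority $0$. Its reward is $\mathbf 1\{a=b\}$. If $a=1$, the play is absorbed in a state of priority $0$ that repeats this reward. If $a=0$, it returns to the test. The payoff is neither an average over all stages nor a parity condition.

The relation $u=(1-\sqrt{\theta_1})g$ still holds. As $\theta_1\to0$, the equation for $g$ becomes
\[
g=\val\begin{bmatrix}\theta_0+(1-\theta_0)g&(1-\theta_0)g\\0&1\end{bmatrix},
\]
whose solution is $g=1/2$. By Theorem \ref{main}, the value is $1/2$.

\subsection{The learning weights must not be summable}
Consider a single triple with priority $k$, $r=1$ and $w=1/2$, and let $Q_0=0$. Then $1-Q_n=\prod_{t<n}(1-\beta_t\theta_k(t)/2)$. Each round has total step size at most $2$. If $\sum_\ell\vartheta_k(\ell)<\infty$, the product has a positive limit, and $Q_n$ does not converge to the value $1$. So condition 3 is necessary. In \cite{sv} the products of step sizes and weights are summable, whereas Algorithm \ref{alg2} needs summability only of the displacement $\zeta_n$.

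\section{Conclusion}
Well-separated vanishing weights move the discounted value of a finite TZMG by a bounded total amount. This bound identifies the priority mean-payoff value with the iterated limit of the multi-discounted values under simultaneous moves, and it yields the value of mean-payoff parity games. It also shows that minimax Q-learning finds the priority mean-payoff value under the step-size conditions of the discounted theory.

\begin{thebibliography}{99}
\bibitem{shapley} L. S. Shapley, ``Stochastic games,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 39, 1953.
\bibitem{bk} T. Bewley and E. Kohlberg, ``The asymptotic theory of stochastic games,'' \emph{Math. Oper. Res.}, vol. 1, 1976.
\bibitem{mn} J.-F. Mertens and A. Neyman, ``Stochastic games,'' \emph{Int. J. Game Theory}, vol. 10, 1981.
\bibitem{dahm} L. de Alfaro, T. A. Henzinger, and R. Majumdar, ``Discounting the future in systems theory,'' in \emph{ICALP}, 2003.
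\bibitem{gz05} H. Gimbert and W. Zielonka, ``Discounting infinite games but how and why?'' \emph{Electron. Notes Theor. Comput. Sci.}, vol. 119, 2005.
\bibitem{gz06} H. Gimbert and W. Zielonka, ``Deterministic priority mean-payoff games as limits of discounted games,'' in \emph{ICALP}, 2006.
\bibitem{gz07} H. Gimbert and W. Zielonka, ``Limits of multi-discounted Markov decision processes,'' in \emph{LICS}, 2007.
\bibitem{gz10} H. Gimbert and W. Zielonka, ``Blackwell-optimal strategies in priority mean-payoff games,'' in \emph{GandALF}, 2010.
\bibitem{kz} B. Karelovic and W. Zielonka, ``Nearest fixed points and concurrent priority games,'' in \emph{FCT}, 2015.
\bibitem{martin} D. A. Martin, ``The determinacy of Blackwell games,'' \emph{J. Symbolic Logic}, vol. 63, 1998.
\bibitem{acss} A. Asadi, K. Chatterjee, R. Saona, and J. Svoboda, ``Concurrent stochastic games with stateful-discounted and parity objectives: Complexity and algorithms,'' arXiv:2405.02486, 2024.
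\bibitem{ac} A. Asadi and K. Chatterjee, ``The computational complexity of concurrent stochastic games: Exact value and approximation,'' arXiv:2611.30447, 2026.
\bibitem{poly} ``Approximating the values of concurrent stochastic games in polynomial time,'' arXiv:2612.28612, 2026.
\bibitem{chj} K. Chatterjee, T. A. Henzinger, and M. Jurdzi\'nski, ``Mean-payoff parity games,'' in \emph{LICS}, 2005.
\bibitem{cdgo} K. Chatterjee, L. Doyen, H. Gimbert, and Y. Oualhadj, ``Perfect-information stochastic mean-payoff parity games,'' in \emph{FoSSaCS}, 2014.
\bibitem{littman} M. L. Littman, ``Markov games as a framework for multi-agent reinforcement learning,'' in \emph{ICML}, 1994.
\bibitem{ls} M. L. Littman and C. Szepesv\'ari, ``A generalized reinforcement-learning model: Convergence and applications,'' in \emph{ICML}, 1996.
\bibitem{hahn} E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak, ``Model-free reinforcement learning for stochastic parity games,'' in \emph{CONCUR}, 2020.
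\bibitem{jin} Y. Jin, R. Gummadi, Z. Zhou, and J. Blanchet, ``Feasible Q-learning for average reward reinforcement learning,'' in \emph{AISTATS}, 2024.
\bibitem{jiao} Y. Jiao, J. Woo, G. Li, G. Joshi, and Y. Chi, ``Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning,'' arXiv:2601.13642, 2026.
\bibitem{cb} L.-C. Chang and S. Bansal, ``Q-learning for reachability in MEC-free MDPs,'' arXiv:2610.01781, 2026.
\bibitem{sv} Shreyas S R and A. Vijesh, ``A multi-step minimax Q-learning algorithm for two-player zero-sum Markov games,'' arXiv:2407.04240, 2024.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{singh} S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesv\'ari, ``Convergence results for single-step on-policy reinforcement-learning algorithms,'' \emph{Mach. Learn.}, pp. 287--308, 2000.
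\bibitem{solan} E. Solan, ``Continuity of the value of competitive Markov decision processes,'' \emph{J. Theoret. Probab.}, vol. 16, 2003.
\bibitem{wd} C. J. C. H. Watkins and P. Dayan, ``Q-learning,'' \emph{Mach. Learn.}, vol. 8, 1992.
\bibitem{purg} K. A. Hansen, R. Ibsen-Jensen, and P. B. Miltersen, ``The complexity of solving reachability games using value and strategy iteration,'' in \emph{CSR}, 2011.
\end{thebibliography}
\end{document}
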